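\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\mathrm{dist}}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\title{\textbf{Guarding a Target Set with a Team of Faster Pursuers:\\ Sharp Conditions for the Geometric Solution of the Attack Game}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the attack game of target defense in $\R^n$, $n\ge2$, between one evader and $N$ faster pursuers with simple motion. Capture pays the evader nothing. A completed attack pays a nondecreasing function of the $N$ miss distances, such as the probability of surviving the pursuers' weapons. For one pursuer, the value is known to be that of a straight race to the best point of the target. We give three sharp conditions under which this geometric solution remains the value for a team. It is the value for all closed targets and all payoffs if and only if the evader-to-pursuer speed ratios satisfy $\gamma_i^2+\gamma_j^2\le1$ for all $i\ne j$. For a continuous and strictly increasing payoff, it is the value for all closed convex targets and all speed ratios if and only if the payoff is quasiconcave. It is the value for all payoffs and all speed ratios when the target is a half-space or an affine subspace, and no compact target with more than one point has this property. Optimal team strategies are constructed in each positive case. When the speed condition fails, one feint can raise the survival probability above the geometric prediction by an arbitrarily large factor, even for a smooth convex target.
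\end{abstract}

\section{Introduction}

A defense that cannot intercept an attacker outright may still destroy it from a distance, so it matters how close each defender gets. This leads to a game of degree attached to the target-guarding problem of Isaacs \cite{isaacs}. It is called the attack game, and its payoff is the distance between the pursuer and the evader when the latter reaches the target. Lee and Bakolas \cite{lee1}, extending work on a circular region \cite{garcia}, solve it for one faster pursuer and a compact convex planar target. Their solution is geometric: both players run straight to the point of the target at which the pursuer would be left farthest behind. They carry it over to $\R^n$ in \cite{lee2}, and in \cite{lee1} they name high-dimensional multiplayer games as the next problem.

Teams of faster pursuers are well understood when the payoff depends only on whether and where a single evader is captured. Yan et al.\ \cite{yan} treat a half-space in three dimensions with unequal speeds and capture radii. Fu and Liu \cite{fu} verify the geometric solution for convex targets with the Hamilton-Jacobi-Isaacs (HJI) equation. Dorothy et al.\ \cite{dorothy} show that a pursuer can confine the evader to any neighborhood of the initial Apollonius disc, which removes all assumptions on the target. Huang et al.\ \cite{huang1,huang2} obtain exact confinement with a capture radius and treat general payoffs of the capture location. Recent work also addresses coalition sizes \cite{helly} and discrete-time play \cite{discrete}.

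In those games the outcome is determined by one region for each pursuer. The same is true of the attack game if only the nearest pursuer counts, because a level of that payoff acts as a capture radius. The situation changes when the effects of the pursuers accumulate. If pursuer $i$ ends at distance $m_i$ and his weapon fails with probability $q_i(m_i)$, the evader survives with probability $\prod_iq_i(m_i)$. She can then accept a closer approach by one pursuer in exchange for more distance from another, and she can choose this exchange after watching them move. To our knowledge, the attack game has not been solved for such payoffs.

This paper considers every nondecreasing payoff of the miss distances, in any dimension $n\ge2$ and for any number of faster pursuers. The game has three ingredients: the speeds, the payoff and the target. For each we give a condition under which the geometric solution is the value, together with a converse.
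\begin{enumerate}
\item It is the value for all closed targets and all payoffs if and only if the speed ratios satisfy $\gamma_i^2+\gamma_j^2\le1$ for all $i\ne j$ (Propositions~\ref{p:fast} and \ref{p:slow}). Two or more identical pursuers must therefore be at least $\sqrt2$ times as fast as the evader. One strategy is then optimal for all payoffs at once.
\item For convex targets it is the value at all speed ratios if the payoff is continuous and quasiconcave. Among continuous and strictly increasing payoffs, no others have this property (Propositions~\ref{p:convex} and \ref{p:nonqc}).
\item For half-spaces and affine subspaces it is the value for all payoffs and all speed ratios. This fails for every compact target with more than one point, including the disc (Propositions~\ref{p:flat} and \ref{p:curved}).
\end{enumerate}

Section~\ref{s:form} formulates the game. Section~\ref{s:kind} gives one winning criterion for each side, and Section~\ref{s:degree} proves the three pairs of results. Section~\ref{s:ex} works out an example, and Section~\ref{s:concl} lists what remains open.

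\section{Problem Formulation}\label{s:form}

The target is a nonempty closed set $\Omega\subset\R^n$, $n\ge2$, which the pursuers may cross. The evader and the $N\ge1$ pursuers move according to
\begin{equation}
\dot x_E=u_E,\qquad \dot x_i=u_i/\gamma_i,\quad i=1,\dots,N,
\end{equation}
where $0<\gamma_i<1$ and the inputs are measurable with values in the closed unit ball $\cU$. The state is $\bx=(x_E,x_1,\dots,x_N)$. In the initial state $\bx_0$ the evader is outside $\Omega$.

Let $t_a$ be the first time at which $x_E\in\Omega$. If $t_a<\infty$, the \emph{miss vector} $m$ has the components
\[
m_i=\|x_i(t_a)-x_E(t_a)\|.
\]
Inequalities between vectors are componentwise, and $\cO=(0,\infty)^N$. A \emph{payoff} is a nondecreasing function $\Phi:\cO\to[0,\infty)$, which we extend by zero to $\R^N$. Properties such as continuity and quasiconcavity refer to its restriction to $\cO$ unless stated otherwise. The evader receives $J=\Phi(m)$ if $t_a<\infty$ and no pursuer meets her during $[0,t_a]$. Otherwise she receives $J=0$. The pursuers minimize $J$.

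For a state $\bx$ and a point $z$, the travel times to $z$ are
\[
a(z)=\|z-x_E\|,\qquad \tau_i(z)=\gamma_i\|z-x_i\|.
\]
We write $e(z)$ and $e_i(z)$ for the unit vectors pointing from $x_E$ and from $x_i$ to $z$. A straight race to $z$ leaves pursuer $i$ behind by the signed distance
\begin{equation}
d_i(z;\bx)=\|z-x_i\|-\frac{\|z-x_E\|}{\gamma_i}=\frac{\tau_i(z)-a(z)}{\gamma_i}.
\end{equation}
The set $\{z:d_i\ge0\}$ is the Apollonius ball of pursuer $i$. Put $d=(d_1,\dots,d_N)$.

A strategy of the pursuers is a nonanticipative map from inputs of the evader to their own trajectories. That is, inputs that agree up to a time $t$ produce trajectories that agree up to $t$.

\begin{definition}[Geometric Value]
The geometric value of the game is
\begin{equation}\label{eq:V}
V(\bx)=\sup_{z\in\Omega}\Phi\big(d(z;\bx)\big).
\end{equation}
It is \emph{exact} at $\bx_0$ if some strategy of the pursuers ensures $J\le V(\bx_0)$ against every input of the evader. It is \emph{beaten} at $\bx_0$ if, for some $\eta>0$, the evader can ensure $J\ge V(\bx_0)+\eta$ by running straight, observing the state once, and running straight again.
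\end{definition}

The two cases exclude each other. Fact~\ref{f:run} below shows that the evader can secure any amount less than $V(\bx_0)$ in open loop. Hence $V$ is the value of the game wherever it is exact. For $N=1$ and $\Phi(m)=m$, formula \eqref{eq:V} is the value of the attack game found in \cite{lee1}.

\begin{remark}\label{r:law}
A continuous law $u_i=u_i(\bx,u_E)\in\cU$, defined for $x_E\notin\Omega$, yields a strategy even if the closed-loop equation has several solutions. Evaluate the law at the positions that the pursuers had at time $\max\{t-1/k,0\}$, and stop them at $t_a$. This gives a nonanticipative map for each integer $k\ge1$. By the Arzel\`a-Ascoli and Tychonoff theorems, these maps have a cluster point in the product topology, where trajectories carry the topology of locally uniform convergence. The cluster point is nonanticipative. By dominated convergence, it assigns a closed-loop solution to every input.
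\end{remark}

\section{The Game of Kind}\label{s:kind}

Each level of the payoff defines a game of kind, in which the evader must arrive with her miss vector in a prescribed set. We first record what she obtains by running straight.

\begin{fact}\label{f:run}
Suppose that, from the state $\bx$, the evader runs toward $z$ at full speed. Until she reaches $z$,
\[
\|x_i(t)-x_E(t)\|\ge d_i(z;\bx(t))\ge d_i(z;\bx).
\]
If $d_i(z;\bx)>0$, the second inequality is strict unless pursuer $i$ has also run straight toward $z$ at full speed. In particular, if $z\in\Omega$, then $J\ge\Phi(d(z;\bx))$.
\end{fact}

Both inequalities follow from the triangle inequality and $\gamma_i<1$.

\begin{remark}
Fact~\ref{f:run} bounds the distances at all times. Therefore, wherever $V$ is exact, it is also the value when $m_i$ is replaced by the distance of closest approach. The same holds when $m_i$ is the distance at a firing time in $[0,t_a]$ chosen by pursuer $i$.
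\end{remark}

Next consider a \emph{feint}. Let $z'\in\Omega$ satisfy $d(z';\bx_0)\in\cO$, and let $0<t_s<\dist(x_E(0),\Omega)$. The evader runs toward $z'$ until $t_s$, and by Fact~\ref{f:run} she is not captured meanwhile. Let $\cY$ be the compact set of states that can result. Let $\bx^*\in\cY$ be the state reached when all pursuers run straight toward $z'$.

\begin{proposition}\label{p:feint}
If $\Phi$ is continuous and $V(\bx)>V(\bx_0)$ for all $\bx\in\cY$, then $V$ is beaten at $\bx_0$.
\end{proposition}
\begin{proof}
The extension of $\Phi$ by zero is lower semicontinuous, and hence so is $V$. Thus $V$ attains its minimum on $\cY$, and this minimum exceeds $V(\bx_0)$. Apply Fact~\ref{f:run} at time $t_s$.
\end{proof}

We turn to the pursuers. Let $S\subset\cO$ be nonempty, open and upward closed, the last meaning that $y\in S$ and $y'\ge y$ imply $y'\in S$. Using a standard scalarization from vector optimization \cite{gerth}, with $\one=(1,\dots,1)$, define
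\begin{equation}\label{eq:W}
\begin{aligned}
T(y)&=\sup\{\lambda\in\R:\ y-\lambda\one\in S\},\\
W(\bx)&=\max_{z\in\Omega}T\big(d(z;\bx)\big).
\end{aligned}
\end{equation}
The function $T$ is finite and nondecreasing, and $T(y+\lambda\one)=T(y)+\lambda$. It is therefore Lipschitz. Moreover, $T(y)\le\min_iy_i$, and $T(y)>0$ exactly when $y\in S$. Since $d_i\to-\infty$ as $\|z\|\to\infty$, the maximum in \eqref{eq:W} is attained. Since $d$ is Lipschitz in $\bx$ uniformly in $z$, the function $W$ is Lipschitz.

The next criterion takes the place of the HJI equation. It allows the pursuers to lose ground at a target point, provided that the evader had equally good margins at a neighboring point an instant earlier.

\begin{proposition}\label{p:verify}
Assume that $d(z;\bx_0)\notin S$ for all $z\in\Omega$. Consider a play with the following property. For almost every $t<t_a$ with $W(\bx(t))>0$, there are a maximizer $z$ in \eqref{eq:W} and a vector $\xi$ such that $z-h\xi\in\Omega$ for all small $h>0$ and, for all $i$,
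\begin{equation}\label{eq:ver}
\ip{u_i}{e_i(z)}-\ip{u_E}{e(z)}\ge\ip{\xi}{\gamma_ie_i(z)-e(z)}.
\end{equation}
If $t_a<\infty$, then $m\notin S$.
\end{proposition}
\begin{proof}
Take such a time $t>0$ at which the equations of motion hold and $W(\bx(\cdot))$ is differentiable. We have $z\ne x_E$ and $d_i(z;\bx(t))\ge W(\bx(t))>0$, so also $z\ne x_i$. Hence $d_i$ is differentiable at $(z,\bx(t))$, and
\begin{align*}
&\gamma_i\big[d_i(z-h\xi;\bx(t-h))-d_i(z;\bx(t))\big]\\
&\quad=h\big[\ip{u_i}{e_i}-\ip{u_E}{e}-\ip{\xi}{\gamma_ie_i-e}\big]+o(h).
\end{align*}
The bracket on the right is nonnegative by \eqref{eq:ver}. As $T$ is nondecreasing and Lipschitz, $W(\bx(t-h))\ge W(\bx(t))-o(h)$.

Thus the Lipschitz function $W(\bx(\cdot))$ has a nonpositive derivative at almost every time before $t_a$ at which it is positive. It is nonpositive initially, so it remains so up to $t_a$. Choosing $z=x_E(t_a)$ in \eqref{eq:W} gives $T(m)\le0$.
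\end{proof}

\section{The Games of Degree}\label{s:degree}

\subsection{Arbitrary Targets and Payoffs}

Here each pursuer will stay at the image of the evader under a fixed map, in the manner of the shadow strategies used on graphs \cite{aigner}. We use Kirszbraun's theorem \cite{kirszbraun}: every $L$-Lipschitz map from a subset of Euclidean $\R^n$ into $\R^n$ extends to an $L$-Lipschitz map on $\R^n$. An explicit formula for an extension is given in \cite{azagra}.

\begin{proposition}\label{p:fast}
Assume that
\begin{equation}\label{eq:speed}
\gamma_i^2+\gamma_j^2\le1\qquad\text{for all }i\ne j.
\end{equation}
For every closed target and every initial state there are maps $F_i:\R^n\to\R^n$, independent of $\Phi$, such that
\[
x_i(t)=F_i(x_E(t))
\]
is a strategy of the pursuers with the following property. If $t_a<\infty$, then there is one point $\hat z\in\Omega$ such that
\begin{equation}\label{eq:dom}
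m_i\le\max\{d_i(\hat z;\bx_0),0\}\qquad\text{for all }i.
\end{equation}
Consequently, $V$ is exact for every payoff.
\end{proposition}
\begin{proof}
All positions and travel times in this proof refer to $\bx_0$. For $z,z'\in\Omega$, put
\begin{align*}
D(z,z')&=\max_j|\tau_j(z)-\tau_j(z')|,\\
\rho(z)&=\min_{w\in\Omega}\,[a(w)+D(z,w)].
\end{align*}
The minimum is attained because $a$ is coercive. Clearly $0\le\rho\le a$ on $\Omega$. Since $D$ satisfies the triangle inequality, $|\rho(z)-\rho(z')|\le D(z,z')$. The same bound holds for $\tau_i$, and hence for $r_i=\min\{\rho,\tau_i\}$.

Define $F_i(x_E)=x_i$ and
\[
F_i(z)=x_i+\frac{r_i(z)}{\gamma_i}\,e_i(z),\qquad z\in\Omega.
\]
If $z=x_i$, then $r_i(z)=0$ and $e_i(z)$ may be any unit vector. We claim that $F_i$ is $(1/\gamma_i)$-Lipschitz on $\Omega\cup\{x_E\}$. First,
\[
\gamma_i\|F_i(z)-F_i(x_E)\|=r_i(z)\le\|z-x_E\|.
\]
Next, let $z,z'\in\Omega$, let primes denote values at $z'$, and put $k=1-\ip{e_i}{e_i'}\ge0$. Applying the law of cosines twice gives
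\begin{align*}
\gamma_i^2\|F_i(z)-F_i(z')\|^2&=(r_i-r_i')^2+2r_ir_i'k\\
&\le D^2+2\tau_i\tau_i'k\\
&=D^2+\gamma_i^2\|z-z'\|^2-(\tau_i-\tau_i')^2,
\end{align*}
where $D=D(z,z')$. If the maximum defining $D$ is attained at $j=i$, the last line equals $\gamma_i^2\|z-z'\|^2$. If it is attained at $j\ne i$, then $D\le\gamma_j\|z-z'\|$, and the last line is at most $(\gamma_i^2+\gamma_j^2)\|z-z'\|^2$. In both cases it is at most $\|z-z'\|^2$, which proves the claim.

Extend $F_i$ by Kirszbraun's theorem. The trajectory $F_i(x_E(t))$ starts at $x_i$, has speed at most $1/\gamma_i$, and is nonanticipative. Suppose that the evader arrives at $z\in\Omega$, and let $\hat z$ attain the minimum in $\rho(z)$. Then $\gamma_im_i=\max\{\tau_i(z)-\rho(z),0\}$, and
\begin{align*}
\tau_i(z)-\rho(z)&=\tau_i(z)-D(z,\hat z)-a(\hat z)\\
&\le\tau_i(\hat z)-a(\hat z).
\end{align*}
This is \eqref{eq:dom}. If $J>0$, then $m\in\cO$, so $m\le d(\hat z;\bx_0)$ and $J\le V(\bx_0)$.
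\end{proof}

\begin{remark}
For $N=1$, condition \eqref{eq:speed} is empty. The proof of \eqref{eq:dom} does not use that a meeting destroys the evader. If even a direct hit may fail, so that $J=\Phi(m)$ for a nonnegative nondecreasing $\Phi$ on $[0,\infty)^N$, the same strategy is optimal and the value is $\sup_{z\in\Omega}\Phi(\max\{d(z;\bx_0),0\})$. If the pursuers see the evader's position with a delay $h$, each bound in \eqref{eq:dom} grows by at most $h/\gamma_i$.
\end{remark}

Condition \eqref{eq:speed} cannot be relaxed, even for smooth convex targets and independent weapons.

\begin{proposition}\label{p:slow}
Assume that $\gamma_1^2+\gamma_2^2>1$. There are a solid ellipsoid $\Omega$ and an initial state with the following property. For every $A\in(0,1)$ there are continuous nondecreasing functions $q_i:[0,\infty)\to[0,1]$ such that, for $\Phi(m)=\prod_iq_i(m_i)$, we have $V(\bx_0)\le A^2$ while a feint ensures $J\ge A$.
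\end{proposition}
\begin{proof}
Choose $c$ and then $b$ such that
\[
\sqrt{1-\gamma_1^2}<c<\gamma_2,\qquad \frac1{\gamma_1}<b<\frac1{\sqrt{1-c^2}}.
\]
Take unit vectors $z,w,\nu$ with $\ip zw=c$ and $\ip\nu w=0$. Place
\[
x_E=0,\qquad x_1=z+b\nu,\qquad x_2=z-(2/\gamma_2)w.
\]
Place the other pursuers so far away that their margins $d_i$ exceed $1$ throughout the construction.

At $z$, both $d_1$ and $d_2$ are positive. Their derivatives in the direction $w$ are $-c/\gamma_1<0$ and $1-c/\gamma_2>0$. For small $\ell>0$, these four signs persist on the segment $\Omega_0=[z,z+2\ell w]$. Let $z'=z+\ell w$. The segment $[z,z']$ subtends the angles
\[
\theta=\ell\sqrt{1-c^2}+o(\ell),\qquad\theta_1=\ell/b+o(\ell)
\]
at $x_E$ and at $x_1$. Fix $\ell$ so small that also $\theta_1>\theta$.

Put $\alpha=d_1(z;\bx_0)$, $\beta_i=d_i(z';\bx_0)$ and
\begin{align*}
\Psi(y)=\max\big\{&\min\{y_1-\alpha,\ y_2\},\\
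&\min\{y_1-\beta_1,\ y_2-\beta_2\}\big\}.
\end{align*}
Along $\Omega_0$ the margin $d_1$ decreases and $d_2$ increases. Hence $\Psi(d(\cdot;\bx_0))\le0$ on $\Omega_0$.

Let the evader feint toward $z'$ for a short time $t_s$. We claim that in every state $\bx\in\cY$, some point of $\Omega_0$ has $\Psi(d(\cdot;\bx))>0$.

Suppose first that pursuer 1 has run straight toward $z'$. Along that motion, $d_1(z)$ has the initial time derivative $(\cos\theta-\cos\theta_1)/\gamma_1>0$. We may thus fix $t_s$ so that $d_1(z;\bx)>\alpha$, while $d_2(z;\bx)>0$ whatever pursuer 2 does. The point $z$ then works.

Otherwise, Fact~\ref{f:run} gives $d_1(z';\bx)>\beta_1$ and $d_2(z';\bx)\ge\beta_2$. If the latter inequality is strict, $z'$ works. If not, pursuer 2 has run straight toward $z'$, so the gradient of $d_2$ at $z'$ is unchanged. Then $z'+\sigma w$ works for small $\sigma>0$. This proves the claim.

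By compactness of $\cY$, there is $\eta>0$ such that every state in $\cY$ offers a point of $\Omega_0$ with $\Psi\ge2\eta$. We may take $\eta<\min\{\alpha-\beta_1,\beta_2\}$. Let $\Omega\supset\Omega_0$ be an ellipsoid so close to $\Omega_0$ that $\dist(0,\Omega)>t_s$ and $\Psi(d(\cdot;\bx_0))\le\eta$ on $\Omega$. Choose continuous nondecreasing functions with
\[
q_1=\begin{cases}0&\text{on }[0,\beta_1+\eta],\\ A&\text{on }[\beta_1+2\eta,\alpha+\eta],\\ 1&\text{on }[\alpha+2\eta,\infty),\end{cases}
\]
\[
q_2=\begin{cases}0&\text{on }[0,\eta],\\ A&\text{on }[2\eta,\beta_2+\eta],\\ 1&\text{on }[\beta_2+2\eta,\infty),\end{cases}
\]
and let $q_i(s)=\min\{s,1\}$ for $i\ge3$.

If $\Phi(y)>0$, then $y_1>\beta_1+\eta$ and $y_2>\eta$. If in addition $\Psi(y)\le\eta$, it follows that $y_1\le\alpha+\eta$ and $y_2\le\beta_2+\eta$. Hence $V(\bx_0)\le A^2$. On the other hand, $\Psi(y)\ge2\eta$ implies $q_1(y_1)q_2(y_2)\ge A$. By Fact~\ref{f:run}, the feint ensures $J\ge A$.
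\end{proof}

\subsection{Convex Targets}

The sets $\{d_i\ge r\}$, $r\ge0$, are known to be convex \cite{yan}. This gives no control over sums or products of several margins. The next fact does, because it makes all margins concave in one common variable.

\begin{fact}\label{f:concave}
Let a nondegenerate segment avoid $x_E$, and let $d_i\ge0$ at both of its ends. Let $\sigma$ be arc length along it. Then $d_i>0$ between the ends, and $d_i$ is a strictly concave function of
\[
\varphi=\int a^{-2}\,d\sigma.
\]
\end{fact}
\begin{proof}
Let primes denote derivatives in $\sigma$. We have $(a^2)''=2$ and $(\tau_i^2)''=2\gamma_i^2$. Thus $\tau_i^2-a^2$ is strictly concave, which gives $\tau_i>a$ between the ends. Since $|\tau_i'|\le\gamma_i$,
\[
a''=\frac{1-a'^2}{a},\qquad\tau_i''=\frac{\gamma_i^2-\tau_i'^2}{\tau_i}\le\frac{\gamma_i^2-\tau_i'^2}{a}.
\]
Therefore
\begin{align*}
\gamma_i\,(a^2d_i')'&\le a\big[\gamma_i^2-\tau_i'^2-1+a'^2+2a'(\tau_i'-a')\big]\\
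&=-a\big[1-\gamma_i^2+(\tau_i'-a')^2\big]<0.
\end{align*}
The derivative of $d_i$ with respect to $\varphi$ is $a^2d_i'$, so it is strictly decreasing.
\end{proof}

Unless the segment points at the evader, $\varphi$ is an affine function of her heading angle. The margins are thus concave in the heading.

\begin{proposition}\label{p:convex}
Let $\Omega$ be closed and convex, and let $\Phi$ be continuous and quasiconcave. Then $V$ is exact at every initial state, for all $\gamma_1,\dots,\gamma_N\in(0,1)$. For each initial state the pursuers have an optimal continuous state feedback law.
\end{proposition}
\begin{proof}
The set $S=\{y\in\cO:\Phi(y)>V(\bx_0)\}$ is open, convex and upward closed, and it contains no vector $d(z;\bx_0)$ with $z\in\Omega$. If it is empty, every law is optimal. Otherwise define $T$ and $W$ by \eqref{eq:W}. Convexity of $S$ makes $T$ concave.

Let $\cX$ be the set of states with $x_E\notin\Omega$ and $W\ge0$. In such a state, every maximizer in \eqref{eq:W} has $d\ge0$. Suppose that $z_0\ne z_1$ are both maximizers, and let $z\in[z_0,z_1]\subset\Omega$ be their midpoint in the variable $\varphi$. By Fact~\ref{f:concave}, for some $\lambda>0$,
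\[
d(z)\ge\tfrac12\big(d(z_0)+d(z_1)\big)+\lambda\one.
\]
Then $T(d(z))\ge W+\lambda$, which is impossible.

Hence the maximizer $z^\dagger(\bx)$ is unique on $\cX$. It is locally bounded and has a closed graph, so it is continuous. It differs from $x_i$ because $\tau_i\ge a>0$ there. The law
\begin{equation}\label{eq:aim}
u_i=\frac{z^\dagger-x_i}{\|z^\dagger-x_i\|}
\end{equation}
is therefore continuous on $\cX$, which is closed in $\{x_E\notin\Omega\}$. Extend it by Tietze's theorem, project it onto $\cU$, and apply Remark~\ref{r:law}.

With $z=z^\dagger$ and $\xi=0$, inequality \eqref{eq:ver} reads $1-\ip{u_E}{e}\ge0$. Proposition~\ref{p:verify} gives $m\notin S$ whenever $t_a<\infty$, and so $J\le V(\bx_0)$.
\end{proof}

\begin{remark}\label{r:smooth}
Proposition~\ref{p:convex} covers weighted sums of the miss distances. It also covers $\prod_iq_i(m_i)$ for continuous log-concave $q_i$, such as the Gaussian damage model $q_i(s)=1-\exp(-s^2/\sigma_i^2)$.

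Suppose in addition that $\Phi$ is continuous on $\R^N$, and is $C^1$ with positive partial derivatives on $\cO$. Where $V>0$, the argument above shows that the maximizer in \eqref{eq:V} is unique and continuous. By Danskin's theorem on maxima attained at a unique point \cite{danskin}, $V$ is $C^1$ there, with
\[
\dot V=\sum_i\frac{\partial_i\Phi}{\gamma_i}\big(\ip{u_E}{e}-\ip{u_i}{e_i}\big).
\]
Thus $V$ satisfies the HJI equation, all players head for the maximizer, and there is no dispersal surface. The case $N=1$, $\Phi(m)=m$ recovers the solution of the attack game in \cite{lee1}.
\end{remark}

\begin{proposition}\label{p:nonqc}
Let $\Phi$ be continuous and strictly increasing in each variable, but not quasiconcave. Then there are a line segment $\Omega$, a common speed ratio $\gamma<1$, and an initial state at which $V$ is beaten.
\end{proposition}
\begin{proof}
Some segment in $\cO$ contains a point $\bar y$ at which $\Phi$ is smaller than at both ends. Choose a level strictly between $\Phi(\bar y)$ and both end values. Move from $\bar y$ toward one end, and let $y$ be the first point at that level. With $k=\bar y-y$, the other end is $y+\lambda k$ for some $\lambda>1$, and
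\begin{equation}\label{eq:dent}
\Phi(y+\sigma k)<\Phi(y)<\Phi(y+\lambda k),\quad 0<\sigma\le1.
\end{equation}
Choose $s\in(0,1)$ with $(1-s/2)/(1-s)=\lambda$.

Work in a coordinate plane and let $\varepsilon\to0$. Put $R=\varepsilon^{-4}$, $1/\gamma=1+\varepsilon^5$, and
\begin{gather*}
x_E=0,\qquad x_i=-(y_i,\ k_i/\varepsilon),\\
\Omega=\{z(\sigma)=R\,(2-\sigma,\ \varepsilon\sigma):\ 0\le\sigma\le1\}.
\end{gather*}
In any state with $\|x_i-x_E\|=O(1/\varepsilon)$ and with $a(z)$ comparable to $R$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
d_i(z)=-\ip{x_i-x_E}{e(z)}+O(\varepsilon).
\end{equation}
Hence, uniformly in $\sigma$,
\[
d(z(\sigma);\bx_0)=y+\frac{\sigma}{2-\sigma}\,k+O(\varepsilon).
\]
For small $\varepsilon$, let $z'=z(\sigma_\varepsilon)$ be a maximizer in \eqref{eq:V}. By \eqref{eq:dent}, $\sigma_\varepsilon\to0$ and $V(\bx_0)\to\Phi(y)$.

Let the evader feint toward $z'$ until $t_s=sR$. In every state of $\cY$ other than $\bx^*$, Fact~\ref{f:run} and strict monotonicity give $V>V(\bx_0)$.

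To treat $\bx^*$, put $e'=z'/\|z'\|$ and $\mu=t_s/\|z'\|$, so that $\mu\to s/2$. Pursuer $i$ runs in the direction
\[
e'-\frac{x_i-\ip{x_i}{e'}e'}{\|z'\|}+O\big(\|x_i\|^2/R^2\big).
\]
In $\bx^*$, his position relative to the evader is therefore
\[
(1-\mu)x_i+\mu\ip{x_i}{e'}e'+O(\varepsilon).
\]
The unit vector from the evader to $z(1)$ is now
\[
e^*=\Big(1+O(\varepsilon^2),\ \frac{\varepsilon}{1-s}+o(\varepsilon)\Big).
\]
We have $\ip{x_i}{e^*}\to-y_i-k_i/(1-s)$, $\ip{x_i}{e'}\to-y_i$ and $\ip{e'}{e^*}\to1$. By \eqref{eq:taylor},
\[
d(z(1);\bx^*)\to y+\frac{1-s/2}{1-s}\,k=y+\lambda k.
\]
Thus \eqref{eq:dent} gives $V(\bx^*)>V(\bx_0)$ for small $\varepsilon$, and Proposition~\ref{p:feint} applies.
\end{proof}

\begin{remark}
Proposition~\ref{p:convex} also fails without convexity of the target whenever $\gamma_1^2+\gamma_2^2>1$. In the proof of Proposition~\ref{p:slow}, take $\Omega=\{z,z'\}$ and let $\Phi$ be the positive part of
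\[
\min\{y_1-\beta_1,\ \mu(y_1-\alpha)+y_2-d_2(z;\bx_0)\}.
\]
Here $\mu>0$ is so small that the second term is positive at $d(z';\bx_0)$. Then $\Phi$ is quasiconcave and $V(\bx_0)=0$. Let the evader feint briefly toward $z$. If pursuer 1 does not run straight toward $z$, the point $z$ yields a positive payoff. If he does, then $d_1(z')$ increases because $\theta_1>\theta$, and $z'$ yields a positive payoff.
\end{remark}

\subsection{Flat Targets}

Huang et al.\ \cite[Lemma 8]{huang1} compare the angles that a chord subtends at the two players when $d_i$ has the same value at both of its ends. We need a comparison for unequal values, which carries a correction term. It is essential that the coefficient of this term does not depend on the pursuer.

\begin{fact}\label{f:angle}
Let $z,z_0\ne x_E$ satisfy $d_i(z)\ge0$ and $d_i(z_0)\ge0$. Let $\theta$ and $\theta_i$ be the angles that $[z,z_0]$ subtends at $x_E$ and at $x_i$. With $a=a(z)$ and $a_0=a(z_0)$,
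\begin{equation}\label{eq:angle}
\cos\theta_i-\cos\theta\ge\frac{a_0-a}{a_0^2}\,\ip{z_0-z}{\gamma_ie_i(z)-e(z)}.
\end{equation}
\end{fact}
\begin{proof}
Put $b=\tau_i(z)\ge a$ and $b_0=\tau_i(z_0)\ge a_0$. Let $\Delta=a_0-a$, $\Delta_i=b_0-b$, $k=1-\cos\theta$ and $k_i=1-\cos\theta_i$. By the law of cosines,
\[
\Delta_i^2+2bb_0k_i=\gamma_i^2\|z_0-z\|^2\le\Delta^2+2aa_0k.
\]
Since $\Delta_i^2\ge\Delta^2+2\Delta(\Delta_i-\Delta)$, this gives
\[
\Delta(\Delta_i-\Delta)\le aa_0k-bb_0k_i.
\]
Moreover, $\ip{z_0-z}{e}=\Delta-a_0k$ and $\gamma_i\ip{z_0-z}{e_i}=\Delta_i-b_0k_i$. Therefore
\begin{align*}
\Delta\ip{z_0-z}{\gamma_ie_i-e}&\le a_0(a+\Delta)k-b_0(b+\Delta)k_i\\
&\le a_0^2(k-k_i),
\end{align*}
because $a+\Delta=a_0$, $b+\Delta\ge a_0$ and $b_0\ge a_0$.
\end{proof}

\begin{proposition}\label{p:flat}
Let $\Omega$ be an affine subspace or a closed half-space, and let $\gamma_1,\dots,\gamma_N\in(0,1)$. From every initial state the pursuers have one strategy that ensures $J\le V(\bx_0)$ for all payoffs simultaneously.
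\end{proposition}
\begin{proof}
The evader enters a half-space through its boundary hyperplane, and shrinking the target does not increase $V$. It therefore suffices to treat an affine subspace. Let
\[
S=\{y\in\cO:\ \text{no $z\in\Omega$ satisfies } y\le d(z;\bx_0)\}.
\]
This set is upward closed. It is nonempty and open because the Apollonius balls are compact. It contains no vector $d(z;\bx_0)$ with $z\in\Omega$, and $m\notin S$ implies $J\le V(\bx_0)$ for every payoff.

We first define the law. Let
\[
Z(\bx)=\{z\in\Omega:\ d(z;\bx)\ge0\},
\]
which is compact and convex. Let $\cX$ be the set of states with $x_E\notin\Omega$ and $Z(\bx)\ne\varnothing$. It is closed in $\{x_E\notin\Omega\}$. For $\bx\in\cX$, let $w$ be the projection of $u_E$ onto the closed convex cone generated by $Z(\bx)-x_E$. Then $\|w\|\le1$ and
\begin{equation}\label{eq:cone}
\ip{u_E}{e(z)}\le\ip{w}{e(z)}\qquad\text{for all }z\in Z(\bx).
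\end{equation}
If $w=0$, set $u_i=0$. Otherwise the ray from $x_E$ in the direction $w$ meets $Z(\bx)$ at a point $z_0$. This point is unique because $\Omega$ is affine and $x_E\notin\Omega$. Set
\begin{equation}\label{eq:flatlaw}
u_i=\|w\|\,e_i(z_0).
\end{equation}

Next we check continuity on $\cX\times\cU$. The map $Z$ is locally bounded and has a closed graph, so it is Hausdorff continuous on $\cX$ wherever its value is a single point. If $Z(\bx)$ has more than one point, Fact~\ref{f:concave} shows that the points with $d\in\cO$ are dense in it. Each of these points stays in $Z$ under small changes of the state, so $Z$ is again continuous. Now $w$ is also the projection of $u_E$ onto
\[
\{\lambda(z-x_E):\ z\in Z(\bx),\ 0\le\lambda\le1/\dist(x_E,\Omega)\},
\]
a compact convex set that varies continuously. Hence $w$ is continuous. By uniqueness, $z_0$ is continuous where $w\ne0$. Since $\|u_i\|=\|w\|$, the law is continuous. Extend it as in Proposition~\ref{p:convex} and apply Remark~\ref{r:law}.

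Finally, suppose that $W(\bx)>0$ and that $z$ is a maximizer in \eqref{eq:W}. Then $z\in Z(\bx)$. If $w=0$, inequality \eqref{eq:ver} holds with $\xi=0$ by \eqref{eq:cone}. If $w\ne0$, then \eqref{eq:cone} and \eqref{eq:flatlaw} bound the left side of \eqref{eq:ver} from below by $\|w\|(\cos\theta_i-\cos\theta)$. By Fact~\ref{f:angle}, inequality \eqref{eq:ver} then holds for all $i$ with
\[
\xi=\|w\|\,\frac{a(z_0)-a(z)}{a(z_0)^2}\,(z_0-z).
\]
Since $\Omega$ is affine, $z-h\xi\in\Omega$. Proposition~\ref{p:verify} gives $m\notin S$ whenever $t_a<\infty$.
\end{proof}

\begin{proposition}\label{p:curved}
Let $N=2$, and let $\Omega$ be compact with at least two points. There are $\gamma_0<1$ and an initial state $\bx_0$ such that, for all $\gamma_1,\gamma_2\in(\gamma_0,1)$, the geometric value of some continuous payoff is beaten at $\bx_0$.
\end{proposition}
\begin{proof}
Choose a unit vector $\nu_0$ such that $\ip\cdot{\nu_0}$ is not constant on $\Omega$, and let $z'$ minimize this function on $\Omega$. Rotate $\nu_0$ to $-\nu_0$ in three steps of $60^\circ$. Let $\nu$ be the first of these vectors for which $z'$ is not a minimizer, and let $\nu'$ be the preceding one. Let $z$ minimize $\ip\cdot\nu$ on $\Omega$, and put $\delta=z'-z$. Then
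\[
\ip\delta\nu>0,\qquad\ip\delta{\nu'}\le0,\qquad\ip\nu{\nu'}>0.
\]
It follows that the component of $\delta$ orthogonal to $\nu$ is nonzero. Let $v$ be its direction, and put
\[
p=v\sin\phi+\nu\cos\phi,\qquad\bar p=v\sin\phi-\nu\cos\phi,
\]
with $\phi>0$ so small that $\ip p{\nu'}>0$. Note that $|\ip\delta{\bar p}|<\ip\delta p$. Place $x_E=z-Lp$, with $L>0$ so large that $\ip{x_E}{\nu'}<\ip{z'}{\nu'}$. Then the segment $[x_E,z']$ meets $\Omega$ only at $z'$.

We place the pursuers by computing with $\gamma_1=\gamma_2=1$. Let $x_1=z-b\bar p$ with $b\ge L$. The point $z-L\bar p$ is the mirror image of $x_E$ in the supporting hyperplane at $z$ with normal $\nu$. Every point of $\Omega$ is at least as close to this image as to $x_E$. By the triangle inequality,
\[
\max_\Omega d_1(\cdot;\bx_0)=d_1(z;\bx_0)=b-L.
\]
For $b=L$ we have $\|z'-x_1\|<\|z'-x_E\|$, so equality holds at a unique $b_0>L$. The angles that $[z,z']$ subtends at $x_E$ and at $x_1$ satisfy
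\begin{align*}
\sin\theta&=\sqrt{\|\delta\|^2-\ip\delta p^2}\,\big/\,\|z'-x_E\|,\\
\sin\theta_1&=\sqrt{\|\delta\|^2-\ip\delta{\bar p}^2}\,\big/\,\|z'-x_1\|,
\end{align*}
and $\theta$ is acute. Fix $b$ slightly larger than $b_0$. Then $d_1(z';\bx_0)>0$ and $\theta_1>\theta$.

Place $x_2=x_E-b_2\,e(z')$. As in Proposition~\ref{p:slow}, a short feint toward $z'$ gives, for $b_2$ large,
\begin{equation}\label{eq:gain}
d_1(z;\bx^*)>\max_\Omega d_1(\cdot;\bx_0),\qquad d_2(z;\bx^*)>0.
\end{equation}

Keep these positions and $t_s$, and now let $\gamma_1,\gamma_2<1$. Among the maximizers of $d_2(\cdot;\bx_0)$ on $\Omega$, let $z''$ have the largest $d_1$. We have
\[
d_2(w;\bx_0)=\big(\|w-x_2\|-a(w)\big)-(1/\gamma_2-1)\,a(w).
\]
The first bracket is at most $b_2$, with equality exactly on the ray from $x_E$ through $z'$. Comparison with $z'$ shows that $a(z'')\le a(z')$, and that the bracket at $z''$ tends to $b_2$ as $\gamma_2\to1$. Hence $z''\to z'$. For $\gamma_1,\gamma_2$ close to $1$, it follows that $d(z'';\bx_0)\in\cO$ and that \eqref{eq:gain} holds for the feint toward $z''$.

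Let $K$ be the closed set of all $y\in\R^2$ such that $y\le d(w;\bx_0)$ for some $w\in\Omega$. The payoff $\Phi=\dist(\cdot,K)$ on $\cO$ is continuous and nondecreasing, and $V(\bx_0)=0$. By \eqref{eq:gain}, $V(\bx^*)>0$. In any other state $\bx\in\cY$, Fact~\ref{f:run} and the choice of $z''$ give $d(z'';\bx)\in\cO\setminus K$, so $V(\bx)>0$. Proposition~\ref{p:feint} applies.
\end{proof}

The same conclusion holds for $N>2$, with the additional pursuers placed far away and ignored by the payoff.

\section{A Numerical Example}\label{s:ex}

Let $\Omega$ be the lower half-plane, let $\Phi(m)=m_1m_2$, and take
\[
x_E=(0,4),\quad x_1=(-4,0),\quad x_2=(3,-8.5),
\]
with $\gamma_1=\gamma_2=0.8$. Condition \eqref{eq:speed} fails, but Propositions~\ref{p:convex} and \ref{p:flat} both apply. The margins decrease along rays from $x_E$, so only boundary points of $\Omega$ matter.

At $z^\dagger=(3,0)$ we have $d=(3/4,\,9/4)$, and the derivatives of the two margins along the boundary are $1/4$ and $-3/4$. Thus $z^\dagger$ is a stationary point of $\log d_1+\log d_2$. By Fact~\ref{f:concave} it is the global maximizer, and the value of the game is $27/16$. Every closed convex target that contains $z^\dagger$ and lies in this half-plane has the same value.

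For comparison, $d_1=1$ at $(16/3,0)$ and $d_2>4$ at $(0,0)$. The bound obtained by multiplying the values of the two one-on-one attack games therefore exceeds $4$, more than twice the true value.

\section{Conclusions}\label{s:concl}

We have solved the attack game between one evader and any number of faster pursuers in three regimes: arbitrary targets and payoffs under the speed condition \eqref{eq:speed}, convex targets with continuous quasiconcave payoffs, and flat targets with arbitrary payoffs. In each regime the value is the result of a maximization over one point of the target, whatever the size of the team. The three converses show that a single feint can defeat this formula once the respective hypothesis is dropped. We have not determined the value at the states where the formula is beaten. That problem remains open, as do the corresponding games with several evaders.

\end{document}
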